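# Rank and Sparsity under Sparse Trace Norm Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large the rank and the support of a matrix estimate can be when least squares is penalized by the trace norm and the $\ell_1$-norm together. The dictionary is orthonormal, and the target has rank at most $r$ and at most $c$ nonzero entries. In this setting each penalty alone preserves its own structure. We show that their sum does not, and we determine the worst case up to absolute constants. With balanced penalties, the estimate can have rank of order $c$ and support of order $c^2/r$, even for $r=2$ and no noise. For $r\gtrsim\log(c/r)$, we construct a single target on which every sufficiently accurate tuning, including one chosen by an oracle, inflates the rank or the support by a factor of order $\sqrt{c/r}$. This factor is optimal, and it is attained by dropping the trace norm. The proofs embed robust principal component analysis into the proximal operator and construct rank-one matrices all of whose optimal decompositions have large rank.

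## 1 Introduction

We consider the estimation of a coefficient matrix that is both sparse and of low rank. Chen and Ye [5] and Richard, Savalle and Vayatis [13] proposed the penalty $\alpha\|\Theta\|_*+\beta\|\Theta\|_1$ in order to obtain an estimate with both properties. Their oracle inequalities bound the error of the estimate. They leave open whether the estimate is itself sparse and of low rank.

For a single penalty, this question is well understood. Under conditions on the design, the Lasso selects at most a constant multiple of the true number of variables [2], and it can recover the support exactly [16]. Trace norm regularization has corresponding rank guarantees [1, 11]. For an orthonormal dictionary both estimators are thresholding rules, and a threshold above the noise level never enlarges the support or the rank, respectively.

Less is known about the sum. Doan and Vavasis [7] give conditions under which it locates a planted rank-one submatrix. Drusvyatskiy, Vavasis and Wolkowicz [8] relate the rank of an extreme point of its unit ball to the number of zero entries. Oymak et al. [12] prove lower bounds on the number of measurements that it needs. Closest to our question is the irrepresentable condition of Vaiter, Peyré and Fadili [15], which concerns whether a regularizer selects exactly the true model. To our knowledge, earlier work does not determine by how much the selected model can exceed the true one.

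In this paper, we give three answers, each with matching upper and lower bounds.

- At the balanced ratio $\alpha/\beta=\sqrt{c/r}$, the worst-case rank is of order $c$ and the worst-case support is of order $c^2/r$ (Theorem 4.1). In particular, a rank-two matrix supported on one row and one column can be mapped to a matrix of linear rank and constant density.
- Over inputs of bounded Frobenius norm, the order of the worst-case rank does not depend on $\alpha$. The trace norm only multiplies the worst-case support, by a factor of order $(1+\alpha/\beta)^2$ (Theorem 4.2).
- Choosing $\alpha$ and $\beta$ with full knowledge of the target and the noise improves the worst-case inflation by only a constant factor over $\alpha=0$ (Theorem 4.3).

The lower bounds use the sparse-plus-low-rank decomposition of [3, 4]. Both [5] and [13] distinguish that model from theirs, but it turns out to govern the local behavior of their estimator.

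**Notation.** We write $\|\cdot\|_*$, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the trace, operator and Frobenius norms, and $\|\cdot\|$ for the Euclidean norm of a vector. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The support of $\Theta$ is $J(\Theta)$, its size is $\|\Theta\|_0$, and $\Theta_i$ is the $i$-th row. The $s\times s$ all-ones matrix is $\mathbf 1_s$. The symbols $\gtrsim$ and $\asymp$ hide absolute constants.

## 2 Problem Formulation

Let $\mathcal M(r,c)$ be the set of matrices, of any size, with rank at most $r$ and at most $c$ nonzero entries, where $1\le r\le c$. We observe $Y=\mathcal G_X\Theta^*+W$, where $\Theta^*\in\mathcal M(r,c)$, $\mathcal G_X^T\mathcal G_X=nI$, and $W$ has i.i.d. centered Gaussian entries. After a common rescaling of $\alpha$ and $\beta$, the estimator of [5] is $\widehat\Theta=\mathcal P_{\alpha,\beta}(\Theta^*+\Xi)$. Here $\Xi=\mathcal G_X^TW/n$ has i.i.d. $\mathcal N(0,\sigma^2)$ entries, and

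$$
\mathcal P_{\alpha,\beta}(\Phi)=\arg\min_\Theta\ \tfrac12\|\Theta-\Phi\|_F^2+\alpha\|\Theta\|_*+\beta\|\Theta\|_1 . \tag{1}
$$

For an arbitrary dictionary, Eq. (1) is also the proximal step of the accelerated gradient method in [5]. We measure the loss of structure by the *inflation*

$$
\mathcal I(\widehat\Theta)=\max\left\{\frac{\operatorname{rank}\widehat\Theta}{r},\ \frac{\|\widehat\Theta\|_0}{c}\right\}.
$$

A nearest point to the data in $\mathcal M(r,c)$ has inflation at most $1$ and error at most $2\|\Xi\|_F$. Accuracy therefore does not require any inflation.

The equation $\Theta=\mathcal P_{\alpha,\beta}(\Phi)$ holds if and only if

$$
\Phi-\Theta=\alpha L+\beta S\quad\text{for some } L\in\partial\|\Theta\|_*,\ S\in\partial\|\Theta\|_1 . \tag{2}
$$

We use three standard facts.

- **(F1)** The map $\mathcal P_{\alpha,\beta}$ is $1$-Lipschitz in $\|\cdot\|_F$. It commutes with direct sums, because deleting off-diagonal blocks increases no term of Eq. (1).
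- **(F2)** If some columns of $\mathcal P_{\alpha,\beta}(\Phi)$ vanish, deleting them from $\Phi$ leaves the rest of the output unchanged. The same holds for rows.
- **(F3)** If finite convex functions converge pointwise to a coercive function $f$, their minimizers are eventually bounded, and every limit point minimizes $f$. This follows from locally uniform convergence [14, Theorem 10.8].

## 3 Hard Instances for Matrix Decomposition

In this section, we construct rank-one matrices $Q$ for which every minimizer of

$$
\min_E\ \tau\|Q-E\|_*+\|E\|_1 \tag{3}
$$

has many nonzero entries and leaves a remainder $Q-E$ of large rank.

### 3.1 Dual Formulation

The dual of Eq. (3) maximizes $\langle G,Q\rangle$ subject to $\|G\|_2\le\tau$ and $\|G\|_\infty\le1$, and there is no duality gap. For any optimal pair $(E,G)$ we therefore have

$$
\langle G_i,E_i\rangle=\|E_i\|_1,\qquad \langle G,Q-E\rangle=\tau\|Q-E\|_* .
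$$

Let $Q-E=\sum_j\sigma_ju_jv_j^T$ be a compact SVD. The second equality forces $Gv_j=\tau u_j$ and $G^Tu_j=\tau v_j$. Hence $P=\tau^{-1}\sum_j\sigma_ju_ju_j^T$ satisfies

$$
P\succeq0,\qquad Q-E=PG,\qquad (Q-E)G^T=\tau^2P,\qquad \operatorname{rank}P=\operatorname{rank}(Q-E). \tag{4}
$$

### 3.2 Ladders

If the rows of $Q$ are rapidly decreasing multiples of a vector $w$, the dual problem optimizes the rows of $G$ one at a time. The next definition describes a run of this process that produces a new orthogonal row at every step.

**Definition 3.1.** A *$\tau$-ladder of length $\ell$* for $w$ is a sequence of orthogonal vectors $g_1,\dots,g_\ell$, with $\|g_i\|=\tau$ and $\|g_i\|_\infty\le1$, such that for every $i$

$$
w\in\nu_i+\gamma_ig_i+\operatorname{span}(g_1,\dots,g_{i-1}) \tag{5}
$$

for some $\gamma_i>0$ and some $\nu_i$ with $\langle\nu_i,g_i\rangle=\|\nu_i\|_1$. Its *width* is the least number of nonzero entries of a vector in $w+\operatorname{span}(g_1,\dots,g_\ell)$.

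**Lemma 3.1.** *Let $T\subset(0,\infty)$ be compact. Suppose that, for every $\tau\in T$, the vector $w$ has a $\tau$-ladder of length $\ell$ and width at least $d$. Put $p=(\eta,\eta^2,\dots,\eta^\ell)^T$ with $\eta>0$ sufficiently small. Then for every integer $s\ge1$ and every $\tau\in sT$, each minimizer of Eq. (3) with $Q=pw^T\otimes\mathbf 1_s$ satisfies*

$$
\operatorname{rank}(Q-E)\ge\lfloor\ell/2\rfloor,\qquad \|E\|_0\ge s^2\ell d .
$$

*Proof.* First let $s=1$. If the claim fails, it fails along a sequence of optimal pairs $(E,G)$ for which $\eta\to0$ and the parameters converge to some $\tau\in T$. By Eq. (4), each member of the sequence satisfies, with its own parameter,

$$
p_iw=E_i+\sum_jP_{ij}G_j,\qquad p_i\langle w,G_j\rangle=\langle E_i,G_j\rangle+\tau^2P_{ij}. \tag{6}
$$

For $j=i$, the last expression is $\|E_i\|_1+\tau^2P_{ii}$ with $P_{ii}\ge0$. Thus $E_i/p_i$ is bounded, and then so is every $P_{ij}/p_i$. Since $P$ is symmetric, $P_{ij}/p_i=(P_{ji}/p_j)\eta^{j-i}\to0$ for $j>i$.

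Pass to a subsequence on which $G_i\to g_i'$, $E_i/p_i\to\nu_i'$ and $P_{ij}/p_i\to\Gamma_{ij}$. The matrix $\Gamma$ is lower triangular, $\Gamma_{ii}\ge0$, and

$$
w=\nu_i'+\sum_{j\le i}\Gamma_{ij}g_j',\qquad \langle w,g_i'\rangle=\|\nu_i'\|_1+\tau^2\Gamma_{ii}. \tag{7}
$$

Let $(g_i)$ be the ladder for the limiting $\tau$. We show by induction that $g_i'=g_i$. Suppose this holds for all $j<i$. The limit of $G$ has operator norm at most $\tau$, so any row of norm $\tau$ is orthogonal to all its other rows. In particular, $g_i'\perp g_j$ for $j<i$. Eqs. (5) and (7) give

$$
\begin{aligned}
\langle w,g_i\rangle
&=\langle\nu_i',g_i\rangle+\Gamma_{ii}\langle g_i',g_i\rangle
\le\|\nu_i'\|_1+\tau^2\Gamma_{ii}=\langle w,g_i'\rangle\\
&=\langle\nu_i,g_i'\rangle+\gamma_i\langle g_i,g_i'\rangle
\le\|\nu_i\|_1+\gamma_i\tau^2=\langle w,g_i\rangle .
\end{aligned}
$$

Equality holds throughout. As $\gamma_i>0$ and $\|g_i'\|\le\tau$, we obtain $g_i'=g_i$.

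Next, Eq. (5) gives $\langle w,g_{i+1}\rangle=\langle\nu_i,g_{i+1}\rangle\le\|\nu_i\|_1<\langle w,g_i\rangle$. Eq. (7) gives $\|\nu_{i+1}'\|_1\le\langle w,g_{i+1}\rangle$. Consequently,

$$
\tau^2\Gamma_{i+1,i}=\langle w,g_i\rangle-\langle\nu_{i+1}',g_i\rangle\ge\langle w,g_i\rangle-\langle w,g_{i+1}\rangle>0 .
$$

The square submatrix of $\Gamma$ on rows $2,4,\dots$ and columns $1,3,\dots$ is therefore triangular with positive diagonal. Hence $\operatorname{rank}\Gamma\ge\lfloor\ell/2\rfloor$. Each $\nu_i'$ has at least $d$ nonzero entries by Eq. (7). Rank and support size are lower semicontinuous, so the claim holds far along the subsequence, a contradiction.

For general $s$, let $(E,G)$ be optimal for $(pw^T,\tau/s)$. The matrices $E\otimes\mathbf 1_s$ and $G\otimes\mathbf 1_s$ are feasible for the enlarged primal and dual problems and have equal values, so both are optimal. By Section 3.1, the singular vectors of any optimal remainder lie in the row and column spaces of $G\otimes\mathbf 1_s$. Every minimizer thus has the form $E'\otimes\mathbf 1_s$, where $E'$ is optimal for $(pw^T,\tau/s)$. ∎

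### 3.3 Two Constructions

We need two kinds of ladders. The first serves a whole interval of parameters with one vector $w$. The second has length and width both proportional to the dimension. They are constructed in Sections A and B of the supplemental material.

**Lemma 3.2.** *For every $\ell\ge1$ there is a vector $w\in\mathbb R^{2\ell+3}$ that has, for every $\tau\in[1.8,2.2]$, a $\tau$-ladder of length $\ell$ and width at least $1$.*

**Lemma 3.3.** *There is an absolute constant $\tau_0\ge8$ with the following property. For every real $\tau\ge\tau_0$, some vector of dimension at most $\tau^2+6$ has a $\tau$-ladder of even length $\ell\in(\tau^2/32,\tau^2/16]$ and width at least $7\tau^2/16$.*

## 4 Theoretical Analysis

In this section, we transfer the instances of Section 3 to the estimator and prove matching upper bounds.

### 4.1 Basic Properties of the Estimator

**Lemma 4.1.** *Let $\Theta=\mathcal P_{\alpha,\beta}(\Phi)$.*

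*(a) If a row or column of $\Theta$ is nonzero, the same row or column of $\Phi$ has an entry of magnitude greater than $\beta$.*

*(b) If $\Theta$ has $m$ nonzero rows, then $\beta\sqrt{\|\Theta\|_0}\le\|\Phi-\Theta\|_F+\alpha\sqrt m$.*

*(c) If $\Theta e_j=0$, then $|\langle y,\Phi e_j\rangle|\le\beta\|y\|_1$ for every column $y$ of $\Theta$.*

*(d) If $\Phi=\Theta^*+\Xi$ with $\Theta^*\in\mathcal M(r,c)$, then $\|\Phi-\Theta\|_F\le\|\Xi\|_F+\alpha\sqrt r+\beta\sqrt c$.*

*Proof.* In Eq. (2) we have $L\Theta^T=(\Theta\Theta^T)^{1/2}$ and $\Theta^TL=(\Theta^T\Theta)^{1/2}$. Thus $\langle\Phi_i,\Theta_i\rangle\ge\|\Theta_i\|^2+\beta\|\Theta_i\|_1$, and likewise for columns. This proves (a).

For (b), restrict Eq. (2) to the nonzero rows. On these rows $\|L\|_F\le\sqrt m$ and $\|S\|_F^2\ge\|\Theta\|_0$.

For (c), $\Theta e_j=0$ implies $\Theta^TLe_j=0$, so $\langle y,\Phi e_j\rangle=\beta\langle y,Se_j\rangle$.

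For (d), let $U\Sigma V^T$ be a compact SVD of $\Theta^*$. Put $D=\Phi-\Theta$ and $D_0=\alpha UV^T+\beta\operatorname{sgn}\Theta^*$. Monotonicity of the subdifferential gives $\langle D-D_0,\Xi-D\rangle\ge0$. So $D$ lies in the ball with diameter $[D_0,\Xi]$, and $\|D\|_F\le\|D_0\|_F+\|\Xi\|_F$. ∎

### 4.2 Main Reduction

**Definition 4.1.** Let $T\subseteq[0,\infty]$. A matrix $\Theta$ *forces $(R,K)$ on $T$* if there is a $\delta>0$ with the following property. Whenever $0<\alpha+\beta\le\delta$ and $\alpha/\beta\in T$, the matrix $\mathcal P_{\alpha,\beta}(\Theta)$ has at least $R$ singular values and at least $K$ entries of magnitude greater than $\delta(\alpha+\beta)$.

In that case, every matrix within Frobenius distance $\delta(\alpha+\beta)$ of the output has rank at least $R$ and at least $K$ nonzero entries. By (F1), the forced pairs add under direct sums.

We verify this property by a first-order expansion, as in [1]. Let $U\Sigma V^T$ be a compact SVD of $\Theta$, and let $J=J(\Theta)$. Following [5], write $\mathcal S_1(X)=(I-UU^T)X(I-VV^T)$. For $a,b\ge0$, not both zero, let $X_{a,b}$ minimize

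$$
\tfrac12\|X\|_F^2+a\big(\langle UV^T,X\rangle+\|\mathcal S_1(X)\|_*\big)+b\big(\langle\operatorname{sgn}\Theta,X\rangle+\|X_{J^c}\|_1\big). \tag{8}
$$

The two brackets are the directional derivatives of the two norms at $\Theta$. The minimizer is positively homogeneous in $(a,b)$.

**Lemma 4.2.** *Let $T\subseteq[0,\infty]$ be compact. If $\operatorname{rank}\mathcal S_1(X_{a,b})\ge R$ and $\|(X_{a,b})_{J^c}\|_0\ge K$ whenever $a/b\in T$, then $\Theta$ forces $(R,K)$ on $T$.*

*Proof.* Otherwise, take parameters $(\alpha_j,\beta_j)$ that violate the definition with $\delta=1/j$. Put $t_j=\alpha_j+\beta_j$, and pass to a subsequence with $(\alpha_j,\beta_j)/t_j\to(a,b)$.

Substitute $\Theta+t_jX$ into the objective of Eq. (1) with data $\Theta$, subtract its value at $X=0$, and divide by $t_j^2$. The resulting functions converge pointwise to Eq. (8). By (F3), the outputs are $\Theta+t_jX_j$ with $X_j\to X_{a,b}$.

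The entries of the output on $J^c$ are those of $t_jX_j$. Its singular values dominate those of its compression $t_j\mathcal S_1(X_j)$. For large $j$, at least $K$ entries and $R$ singular values therefore exceed a fixed positive multiple of $t_j$, a contradiction. ∎

For unit vectors $u$ and $v$, define the rank-two *cross*

$$
\Theta(u,v)=\begin{pmatrix}3/2&v^T\\u&0\end{pmatrix}.
$$

The orthogonal polar factor of $\begin{pmatrix}3/2&1\\1&0\end{pmatrix}$ is $\frac15\begin{pmatrix}3&4\\4&-3\end{pmatrix}$. Also, $\mathcal S_1(X)$ depends only on the lower right block $B$ of $X$. Eq. (8) therefore separates, and this block of $X_{a,b}$ minimizes

$$
\tfrac12\|B\|_F^2-\tfrac35a\,u^TBv+a\|U_\perp^TBV_\perp\|_*+b\|B\|_1, \tag{9}
$$

where the columns of $U_\perp$ and $V_\perp$ are orthonormal bases of $u^\perp$ and $v^\perp$.

**Lemma 4.3.** *Let $Q\in\mathbb R^{m_1\times m_2}$ have rank one, and let $T\subset[2,\infty)$ be compact. Suppose that, for every $\tau\in T$, every minimizer of Eq. (3) has $\operatorname{rank}(Q-E)\ge R$ and $\|E\|_0\ge K$. Then some cross with at most $m_1+m_2+3$ nonzero entries forces $(R,K)$ on $T$.*

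*Proof.* Write $Q=pw^T$. Let $u$ and $v$ be the normalizations of $(1,\epsilon p)$ and $(1,\epsilon w)$. With $A_1=(I+\epsilon^2pp^T)^{-1/2}$ and $A_2=(I+\epsilon^2ww^T)^{-1/2}$, we may take

$$
U_\perp=\begin{pmatrix}-\epsilon p^T\\I\end{pmatrix}A_1,\qquad
V_\perp=\begin{pmatrix}-\epsilon w^T\\I\end{pmatrix}A_2 .
$$

Set $(a,b)=(\tau,1)$. By the optimality condition for Eq. (9), $B$ is the entrywise soft thresholding at level $1$ of

$$
\tfrac35\tau uv^T-\tau U_\perp ZV_\perp^T
$$

for some $Z$ with $\|Z\|_2\le1$. The corner entry of this matrix is $3\tau/5+O(\epsilon)$. The other entries of its first row and column are $O(\epsilon)$, uniformly on $T$. For small $\epsilon$ we can thus write

$$
B=\begin{pmatrix}x&0\\0&-x\epsilon^2E\end{pmatrix},\qquad x=\tfrac35\tau-1+O(\epsilon)>0 .
$$

Then $U_\perp^TBV_\perp=x\epsilon^2A_1(Q-E)A_2$. Holding $x$ fixed and dividing Eq. (9) by $x\epsilon^2$ shows that $E$ minimizes

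$$
\tfrac12x\epsilon^2\|E\|_F^2+\zeta\,p^TEw+\tau\|A_1(Q-E)A_2\|_*+\|E\|_1,
$$

where the scalar $\zeta$ is $O(\epsilon^2)$.

Along any sequence with $\epsilon\to0$ and convergent $\tau\in T$, these functions converge to the objective of Eq. (3). By (F3), a subsequence of the matrices $E$ converges to one of its minimizers. Lower semicontinuity now gives $\operatorname{rank}(U_\perp^TBV_\perp)\ge R$ and $\|B\|_0\ge K$ for all small $\epsilon$ and all $\tau\in T$. Fix such an $\epsilon$ and apply Lemma 4.2. ∎

### 4.3 Bounds for a Given Tuning

We begin with the ratio that equalizes the two contributions $\alpha\sqrt r$ and $\beta\sqrt c$ to the error bound of [13].

**Theorem 4.1.** *Let $r\ge2$, $c\ge\tau_0^2r$ and $\alpha/\beta=\sqrt{c/r}$.*

*(i) For every $\Theta^*\in\mathcal M(r,c)$ and every $\Xi$ with $\|\Xi\|_F\le\beta$,*

$$
\operatorname{rank}\widehat\Theta\le c,\qquad \|\widehat\Theta\|_0\le 4c^2/r .
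$$

*(ii) There are $\Theta^*\in\mathcal M(r,c)$ and $\delta>0$ such that, whenever $0<\alpha+\beta\le\delta$ and $\|\Xi\|_F\le\delta\beta$,*

$$
\operatorname{rank}\widehat\Theta\ge\frac{c}{192},\qquad \|\widehat\Theta\|_0\ge\frac{c^2}{222\,r}.
$$

*Proof.* Put $\tau=\sqrt{c/r}$. By Lemma 4.1(a), $\widehat\Theta$ has at most $c$ nonzero rows. Parts (b) and (d) give $\|\widehat\Theta\|_0^{1/2}\le(3+\tau)\sqrt c\le2\tau\sqrt c$. This proves (i).

Lemmas 3.3, 3.1 and 4.3 give a cross with at most $2\tau^2$ nonzero entries that forces $(\tau^2/64,\tau^4/74)$ on $\{\tau\}$. Let $\Theta^*$ be the direct sum of $\lfloor r/2\rfloor\ge r/3$ copies. Then (ii) follows from (F1). ∎

Rank two is the first rank at which this can happen. Suppose that $\Theta^*$ has rank one, that $\|\Xi\|_\infty\le\beta$ and $\|\Xi\|_2\le\alpha$, and that $\alpha+\beta$ is small. The support of $\Theta^*$ is a rectangle, so Lemma 4.1(a) and (d) give $\operatorname{sgn}\widehat\Theta=\operatorname{sgn}\Theta^*$. On this rectangle, $\widehat\Theta$ is obtained by soft thresholding the singular values of $\Theta^*-\beta\operatorname{sgn}\Theta^*+\Xi$ at level $\alpha$. Its rank is at most two.

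The next bound covers all ratios and assumes no structure in the input.

**Theorem 4.2.** *For all $\alpha\ge0$, $\beta>0$ and $\Lambda\ge3(\alpha+\beta)$,*

$$
\max_{\|\Phi\|_F\le\Lambda}\operatorname{rank}\mathcal P_{\alpha,\beta}(\Phi)\asymp\frac{\Lambda^2}{\beta^2},\qquad
\max_{\|\Phi\|_F\le\Lambda}\|\mathcal P_{\alpha,\beta}(\Phi)\|_0\asymp\Big(1+\frac\alpha\beta\Big)^2\frac{\Lambda^2}{\beta^2}.
$$

*The maxima range over matrices of all sizes, and one input attains both orders.*

*Proof.* By Lemma 4.1(a), the output has at most $\Lambda^2/\beta^2$ nonzero rows. Comparison with $\Theta=0$ in Eq. (1) gives $\|\Phi-\mathcal P_{\alpha,\beta}(\Phi)\|_F\le\Lambda$. Lemma 4.1(b) then completes the upper bounds.

Put $\tau=\alpha/\beta$. If $\tau<\tau_0$, the input $2(\alpha+\beta)I$ of order $\lfloor\Lambda^2/(4(\alpha+\beta)^2)\rfloor$ gives both lower bounds.

Otherwise, let $\Theta_0$ be the cross used in Theorem 4.1, and let $\Theta=\mathcal P_{t\alpha,t\beta}(\Theta_0)$ with $t>0$ small. By Lemma 4.1(d), the matrix $D=(\Theta_0-\Theta)/t$ has Frobenius norm at most $2\sqrt2\,\alpha$. By Eq. (2), $\mathcal P_{\alpha,\beta}(D+\epsilon\Theta)=\epsilon\Theta$ for every $\epsilon>0$. Thus an input of norm at most $3\alpha$ yields rank at least $\tau^2/64$ and at least $\tau^4/74$ nonzero entries. Take the direct sum of $\lfloor\Lambda^2/(9\alpha^2)\rfloor$ copies. ∎

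At $\beta=0$ the rank is at most $\Lambda^2/\alpha^2$. Theorem 4.2 shows that the worst-case rank nevertheless diverges as $\beta$ decreases to zero with $\alpha$ fixed.

### 4.4 Bound for the Best Tuning

The examples above depend on the ratio $\alpha/\beta$, so one might hope to avoid them by cross-validation. Our main theorem applies to all tunings at once, including those that depend on the data.

**Theorem 4.3.** *(i) For every $\Theta^*\in\mathcal M(r,c)$, the choice $\alpha=0$, $\beta\ge\|\Xi\|_\infty$ gives $\|\widehat\Theta-\Theta^*\|_F\le2\beta\sqrt c$ and $\mathcal I(\widehat\Theta)\le\sqrt{c/r}$.*

*(ii) There is an absolute constant $C$ with the following property. If $c\ge Cr$ and $r\ge C\log(c/r)$, then there are $\Theta^*\in\mathcal M(r,c)$ and $\epsilon>0$ such that, for every noise level $\sigma>0$, with probability at least $0.99$,*

$$
\|\widehat\Theta-\Theta^*\|_F\le\epsilon\quad\Longrightarrow\quad\mathcal I(\widehat\Theta)\ge C^{-1}\sqrt{c/r}
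$$

*holds simultaneously for all $\alpha,\beta\ge0$.*

*Proof.* (i) Soft thresholding gives $J(\widehat\Theta)\subseteq J(\Theta^*)$ and the error bound. If $\widehat\Theta$ has rank $t$, a nonzero minor provides $t$ positions of $J(\Theta^*)$ in distinct rows and columns. After permutation, $\Theta^*$ has a $t\times t$ submatrix with nonzero diagonal. Let its row $i$ have $d_i$ nonzero entries.

We use the Caro–Wei random ordering argument; see [9] for this relation between rank and sparsity. Order the indices at random, and keep $i$ if it comes first in the support of row $i$. The kept indices give a nonsingular triangular submatrix. Taking expectations, $r\ge\sum_i1/d_i\ge t^2/c$. Hence $t/r\le\sqrt{c/r}$.

(ii) Fix integers $\rho\ge1$ and $\kappa\ge8$, and put $m=\lceil\kappa^{3/2}\rceil$ and $q=\kappa^3\rho$. We first cover $[0,\infty]$ by finitely many intervals. For each interval we give a matrix that forces either $(\kappa\rho/3,0)$ or $(0,q)$ on it.

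**Small ratios.** Let $A=(i-j+\frac12)_{i,j\le\kappa}\otimes\mathbf 1_{10}$. It has rank two and no zero entries, and $\operatorname{sgn}A=S_0\otimes\mathbf 1_{10}$ for a $\kappa\times\kappa$ sign matrix $S_0$. If $y=S_0x$, then $2x_i=y_i-y_{i-1}$, with $y_0=-y_\kappa$. So $\|x\|\le\|y\|$, and $\operatorname{sgn}A$ has $\kappa$ singular values of size at least $10$.

The optimality condition for Eq. (8) reads $-X_{a,b}=aL+b\operatorname{sgn}A$ with $\|L\|_2\le1$. If $a\le9b$, this matrix has rank at least $\kappa$. Applying $\mathcal S_1$ lowers the rank by at most four. By Lemma 4.2, the direct sum of $\rho$ copies of $A$ forces $(\kappa\rho/2,0)$ on $[0,9]$. It has $100\kappa^2\rho$ nonzero entries.

**Large ratios.** Take the cross with $u=v=m^{-1/2}(1,\dots,1)^T\in\mathbb R^m$. Without its trace norm term, Eq. (9) is minimized by

$$
B=\Big(\frac{3a}{5m}-b\Big)_+\mathbf 1_m .
$$

The omitted term vanishes at this $B$, so $B$ is the true minimizer. All its entries are nonzero when $a/b\ge2m$. By Lemma 4.2, the direct sum of $\rho$ copies forces $(0,q)$ on $[2m,\infty]$. It has $(2m+1)\rho$ nonzero entries.

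**Intermediate ratios.** Generate scales from $s=5$ by the rule $s\mapsto\lfloor6s/5\rfloor$, and keep those with $s\le2m$. Successive ratios lie in $[1.1,1.2]$. There are therefore $O(\log\kappa)$ scales, and the intervals $[1.8s,2.2s]$ cover $[9,2m]$. Put

$$
\ell_s=\big\lceil\kappa\rho\min(1,\kappa^2/s^2)\big\rceil .
$$

Lemmas 3.2, 3.1 and 4.3 give a cross with at most $7s\ell_s$ nonzero entries that forces $(\lfloor\ell_s/2\rfloor,s^2\ell_s)$ on $[1.8s,2.2s]$. For $s\le\kappa$ the first number is at least $\kappa\rho/3$. For $s\ge\kappa$ the second is at least $q$. Summing geometric series, these crosses have in total at most

$$
7\sum_s\big(\kappa\rho\min(s,\kappa^2/s)+s\big)=O(\kappa^2\rho)
$$

nonzero entries.

**The target.** Let $\Theta_0$ be the direct sum of the $1\times1$ matrix $(1)$, placed first, and all the matrices above. Its rank is at most $4\rho+O(\log\kappa)$, and $\|\Theta_0\|_0\le C_1\kappa^2\rho$ for an absolute constant $C_1$. Choose

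$$
\rho=\lfloor r/8\rfloor,\qquad \kappa=\big\lfloor\sqrt{c/(C_1\rho)}\big\rfloor .
$$

For $C$ large, we have $\kappa\ge8$ and $\Theta_0\in\mathcal M(r,c)$. Moreover, $\kappa\rho/r\asymp q/c\asymp\sqrt{c/r}$.

Let $\delta$ be the least of the finitely many constants supplied by Definition 4.1, and let $h$ be the number of rows of $\Theta_0$. The target $\Theta^*$ is $\Theta_0$ with $M$ zero columns appended. These columns will prevent a sparse estimate from using a penalty that is small relative to the noise.

**The noise.** In the rest of the proof, implied constants depend only on $h$ and $q$. We choose $\epsilon$ small in terms of $h$, $q$ and $\delta$, and then choose $M$ large. Put $\mu=\sigma\sqrt{2\log M}$. By Gaussian tail bounds, the following events hold together with a probability that does not depend on $\sigma$ and tends to $1$ as $M\to\infty$:

1. The noise on the columns of $\Theta_0$ has Frobenius norm at most $\epsilon\mu$.
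2. $\|\Xi\|_\infty\le(1+\epsilon)\mu$.
3. At least $q$ appended columns have first entry at least $(1-\epsilon)\mu$.

Assume these events, and take any $\alpha,\beta$ with $\|\widehat\Theta-\Theta^*\|_F\le\epsilon$. If $\|\widehat\Theta\|_0\ge q$, we are done. Otherwise $\widehat\Theta$ vanishes on one of the columns in event 3.

The first column $y$ of $\widehat\Theta$ satisfies $\|y-e_1\|_1\le\epsilon\sqrt h$. Applying Lemma 4.1(c) to $y$ and the vanishing column gives

$$
\mu\le(1+O(\epsilon))\beta . \tag{10}
$$

In particular, $\beta>0$. Lemma 4.1(a), applied to the first column, gives $\beta<1+\epsilon\mu$. With Eq. (10), this yields $\beta\le2$.

By (F2), we may delete the appended columns on which $\widehat\Theta$ vanishes. Fewer than $q$ appended columns remain. Now modify the data by removing the noise from the columns of $\Theta_0$ and clipping the remaining appended entries to $[-\beta,\beta]$. By events 1 and 2 and Eq. (10), the change has Frobenius norm $O(\epsilon\beta)$.

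By Lemma 4.1(a) and (F2), the output for the modified data is $[\mathcal P_{\alpha,\beta}(\Theta_0),\,0]$. By (F1), the part of $\widehat\Theta$ on the columns of $\Theta_0$ is within $O(\epsilon\beta)$ of $\mathcal P_{\alpha,\beta}(\Theta_0)$. The corner entry of the latter is $(1-\alpha-\beta)_+$, while that of $\widehat\Theta$ is at least $1-\epsilon$. Hence $\alpha+\beta=O(\epsilon)$.

For small $\epsilon$, we conclude that $\alpha+\beta\le\delta$ and that the distance above is at most $\delta\beta$. Definition 4.1 now gives $\operatorname{rank}\widehat\Theta\ge\kappa\rho/3$ or $\|\widehat\Theta\|_0\ge q$. Either inequality implies $\mathcal I(\widehat\Theta)\gtrsim\sqrt{c/r}$. ∎

If the ratio $\alpha/\beta$ is specified in advance, at most one scale $s$ is needed. The condition $r\ge C\log(c/r)$ can then be replaced by $r\ge C$.

## 5 Conclusion

We have determined the worst-case order of the rank and the support produced by sparse trace norm regularization with an orthonormal dictionary. Balanced penalties can inflate both by a factor of order $c/r$. The best tuning can be forced to inflate one of them by a factor of order $\sqrt{c/r}$, which the Lasso already guarantees. Thus the error bounds of [5, 13] cannot be supplemented with a general guarantee of rank $O(r)$ and support $O(c)$.

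These results concern exact rank and exact support. The spurious singular values and entries in our examples can be very small, and we have not quantified $\epsilon$, $\delta$ or the number of appended columns. The results therefore do not rule out a subsequent rounding step. Two questions remain open: how many spurious singular values can exceed a given numerical tolerance, and whether Theorem 4.3(ii) holds for bounded $r$.

# Supplemental Material

## A. Ladders for an Interval of Parameters

*Proof of Lemma 3.2.* Divide the $2\ell+3$ coordinates into $\ell+1$ cells, the first of size three and the others of size two. Let $f_j$ be the normalized indicator of cell $j$. Put $\lambda_1=\sqrt3/\tau$, and $\lambda_j=\sqrt2/\tau$ for $j\ge2$. For $x$ in the span of the $f_j$, the entries of $\tau x$ on cell $j$ equal $\langle x,f_j\rangle/\lambda_j$.

For a small angle $\phi\ge0$, set $t_{\ell+1}=f_{\ell+1}$ and, for $i=\ell,\dots,1$,

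$$
t_i=\cos\phi\,f_i-\sin\phi\,t_{i+1},\qquad z_i=\sin\phi\,f_i+\cos\phi\,t_{i+1}.
$$

These are unit vectors. The spaces $H_i=\operatorname{span}(f_1,\dots,f_{i-1},t_i)$ satisfy $H_{i+1}=H_i\oplus\mathbb Rz_i$, and the sum is orthogonal. Put $w=t_1$, which does not depend on $\tau$.

Starting from $y_1=w$, define

$$
x_i=\cos\psi_i\,y_i-\sin\psi_i\,z_i,\qquad y_{i+1}=\sin\psi_i\,y_i+\cos\psi_i\,z_i .
$$

For any choice of the angles, $x_1,\dots,x_{i-1},y_i$ is an orthonormal basis of $H_i$. Write $\omega_i=\langle y_i,t_i\rangle$. We choose $\psi_i\in(0,\pi/2)$ so that

$$
\langle x_i,f_i\rangle=\omega_i\cos\phi\cos\psi_i-\sin\phi\sin\psi_i=\lambda_i . \tag{11}
$$

If $\omega_i\cos\phi>\lambda_i$, Eq. (11) has a unique solution, and it depends continuously on the parameters.

**The case $\phi=0$.** Here $t_i=f_i$, $z_i=f_{i+1}$ and $\omega_{i+1}=\cos\psi_i=\lambda_i/\omega_i$. Thus $\omega_1=1$, and the later values alternate between $\sqrt3/\tau$ and $\sqrt{2/3}$. Since $\tau^2>3$, both are less than $1$. Hence $\omega_i>\lambda_i$ at every step.

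The component of $x_i$ along $f_{i+1}$ has magnitude $(1-\omega_{i+1}^2)^{1/2}$. Its components along $f_1,\dots,f_{i-1}$ have magnitude at most $(1-\omega_i^2)^{1/2}$, and those beyond $f_{i+1}$ vanish. Since $\tau^2<5$, we have $1-\omega_j^2<2/\tau^2$ for every $j$. Therefore

$$
|\langle x_i,f_j\rangle|<\lambda_j\qquad(j\ne i). \tag{12}
$$

**Small positive $\phi$.** There are finitely many strict inequalities above, and $[1.8,2.2]$ is compact. We can thus fix $\phi>0$ so that the construction is defined and Eq. (12) holds throughout this interval.

The vectors $g_i=\tau x_i$ are orthogonal and have norm $\tau$. By Eqs. (11) and (12), $\|g_i\|_\infty\le1$ and $g_i$ equals $1$ on cell $i$.

Modulo $\operatorname{span}(x_1,\dots,x_{i-1})$, we have $t_i\equiv\omega_iy_i$ and $w\equiv(\prod_{j<i}\sin\psi_j)y_i$. Since $f_i=\cos\phi\,t_i+\sin\phi\,z_i$,

$$
\sin\psi_i\,f_i+\sin\phi\,x_i\equiv(\omega_i\cos\phi\sin\psi_i+\sin\phi\cos\psi_i)\,y_i .
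$$

All the coefficients are positive. Hence Eq. (5) holds with $\gamma_i>0$ and with $\nu_i$ a positive multiple of $f_i$. Finally, $w$ has a nonzero component along $y_{\ell+1}$, so the width is at least $1$. ∎

## B. Ladders of Linear Length and Width

We use the following theorem of de Launey, in a weaker form than its statement in [6, Theorem 1.1]. For every sufficiently large multiple $N$ of $4$ and every $\ell\le N/4$, there is a matrix $H\in\{\pm1\}^{\ell\times N}$ with $HH^T=NI$.

We also use the classical doubling of skew Hadamard matrices (see [10]). Starting from $A=(0)$, the rule

$$
A\mapsto\begin{pmatrix}A&A+I\\A-I&-A\end{pmatrix}
$$

gives, for every power of two $\ell$, a skew-symmetric matrix with off-diagonal entries $\pm1$ and $AA^T=(\ell-1)I$. After conjugation by a diagonal sign matrix, we may assume that $A_{1i}=1$ and $A_{i1}=-1$ for $i\ge2$.

*Proof of Lemma 3.3.* Let $\ell$ be the power of two in $(\tau^2/32,\tau^2/16]$. Choose a multiple $N$ of $4$ and a number $\theta\in(0,1)$ such that

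$$
\tau^2=8(\ell-1)+8\theta^2+N,\qquad 2\le8\theta^2<6 .
$$

Then $N>\tau^2/2\ge8\ell$, so $H$ exists if $\tau_0$ is large. Place eight copies of $\theta I+A$ and one copy of $H$ side by side. The rows $g_1,\dots,g_\ell$ of the resulting matrix are orthogonal, have norm $\tau$, and have entries in $[-1,1]$. Their dimension is $8\ell+N\le\tau^2+6$.

We work in the space $\mathcal V$ of vectors that agree on the eight copies. Index its coordinates by $1,\dots,\ell+N$, and denote its coordinate vectors by $e_j$. Then $g_i(i)=\theta$, and every other coordinate of $g_i$ is $\pm1$. Define

$$
\mathcal C_i=\{\nu\in\mathcal V:\ \nu(i)=0,\ \nu(j)g_i(j)>0\text{ for }j\ne i\},
$$

$$
\Omega_i=\mathcal C_i+(0,\infty)g_i+\operatorname{span}(g_1,\dots,g_{i-1}).
$$

Every $w\in\Omega_i$ satisfies Eq. (5). The cone $\Omega_i$ is open in $\mathcal V$, because $\mathcal C_i$ is relatively open in a hyperplane that does not contain $g_i$. We show that these cones have a common point.

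For $i\ge2$, we have $g_i-\theta g_1\in\mathcal C_i$, since $g_1(i)=1$ and $\theta<1$. Hence

$$
g_i=\tfrac12(g_i-\theta g_1)+\tfrac12g_i+\tfrac\theta2g_1\in\Omega_i .
$$

Modulo $g_1,\dots,g_{i-1}$, the vector $w_0=\sum_{j\ge2}\epsilon^jg_j$ equals $\epsilon^i(g_i+O(\epsilon))$. For small $\epsilon>0$, it therefore belongs to $\Omega_2,\dots,\Omega_\ell$.

Now put

$$
w_1=g_1-\tfrac\theta2e_1=\tfrac12(g_1-\theta e_1)+\tfrac12g_1\in\Omega_1 .
$$

For $i\ge2$, the vector $-e_1$ lies in the closure of $\mathcal C_i$, because $g_i(1)=-1$. Adding a positive multiple of $w_1$ thus preserves membership in $\Omega_i$. Since $\Omega_1$ is an open cone, $w_0+tw_1$ lies in every $\Omega_i$ for large $t$.

It remains to ensure large width. On any $\ell+1$ of the last $N$ coordinates, the restrictions of $g_1,\dots,g_\ell$ span a proper subspace. Choose $w$ in the nonempty open set $\bigcap_i\Omega_i$ so that its restrictions avoid all of these finitely many subspaces. Then every vector in $w+\operatorname{span}(g_1,\dots,g_\ell)$ has at most $\ell$ zeros among the last $N$ coordinates. The width is at least $N-\ell\ge7\tau^2/16$. ∎
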